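\documentclass[final,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE {\bf A short proof of high-gain accessibility \\ of planar motion camouflage}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}

Justh and Krishnaprasad showed that their motion camouflage steering law,
at sufficiently high gain, brings a pursuer arbitrarily close to motion
camouflage in finite time. The setting is planar and the speeds are
constant. The evader is slower and steers open-loop with bounded continuous
curvature, and the two start apart and not exactly receding along the line
joining them. We give a short geometric proof of this result. With the
baseline and the evader's velocity frozen at their initial values, the law
moves a point along a fixed circle, and only the direction and a lower bound
on the speed of this motion matter. The cost function is never
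differentiated, and the curvature hypothesis can be replaced by continuity
of the evader's velocity. Under the original hypotheses, repeating the
argument gives an explicit gain and shows that approximate camouflage
persists down to a prescribed positive range.

\end{abstract}

\section{Introduction}

A pursuer can hide its approach by keeping a constant bearing as seen from
its target. This is motion camouflage with respect to the point at infinity.
Motion camouflage was proposed as an account of hoverfly flight by
Srinivasan and Davey \cite{sd95}, and was reported in dragonflies by
Mizutani, Chahl and Srinivasan \cite{mcs03}. Glendinning \cite{g04} studied
the trajectories it produces. Justh and Krishnaprasad \cite{jk} introduced a
feedback law for it, and proved that high gain makes motion camouflage
accessible in finite time against a slower evader, for the planar model and
hypotheses recalled below.

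Their proof differentiates a cost function $\Gamma$ along trajectories. The
derivative contains a feedback term and two competing terms, caused by the
rotation of the baseline and by the steering of the evader. These are
bounded and balanced through several auxiliary constants, and the resulting
nonlinear differential inequality is integrated. The three-dimensional
version \cite{rjk06} is proved in the same way, and there are extensions to
delayed \cite{rjk07} and stochastic \cite{gjk07} settings. Recent capture
results \cite{wk26}, \cite{pjh26} concern different laws, designed so that
a heading error obeys a linear equation.

In this work, the competing terms never arise. There is a short time
interval, {\it independent of the gain}, on which the baseline and the
evader's velocity hardly change. We therefore measure the pursuer's progress
against their initial values. The angle so obtained changes only when the
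pursuer steers, and away from two small arcs the pursuer steers it the right
way, at a rate proportional to the gain. That is the whole proof.

The model, the law and the statement are those of \cite{jk}, as is the
observation that the relative velocity turns in the same sense as the faster
particle steers. Freezing slow variables is the boundary-layer idea of
singular perturbation theory \cite{khalil}, and arguments by signs on
angular sectors are classical in missile guidance \cite{guelman}. What we
add is their combination into a direct proof. No result from these works is
used.

\section{Planar pursuit-evasion model}

Write ${\bf q}^\perp$ for the counter-clockwise rotation of ${\bf q}$ by
$\pi/2$. The pursuer has position ${\bf r}_p$, unit heading ${\bf x}_p$ and
speed $1$. The evader has position ${\bf r}_e$, unit heading ${\bf x}_e$ and
constant speed $\nu<1$. They obey
\begin{equation}
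\label{model}
\begin{aligned}
\dot{\bf r}_p &= {\bf x}_p, & \dot{\bf x}_p &= u_p\,{\bf x}_p^\perp,\\
\dot{\bf r}_e &= \nu{\bf x}_e, \qquad & \dot{\bf x}_e &= \nu u_e\,{\bf x}_e^\perp,
\end{aligned}
\end{equation}
where the curvature $u_e$ is a prescribed function of time and $u_p$ is
given by feedback. The baseline vector ${\bf r}={\bf r}_p-{\bf r}_e$
satisfies
\begin{equation}
\label{speed}
1-\nu\le|\dot{\bf r}|\le 1+\nu<2,
\end{equation}
however the particles steer.

\subsection{Motion camouflage and the cost function}

For ${\bf r}\ne0$, let $\phi$ be the oriented angle from ${\bf r}$ to
$\dot{\bf r}$. Angles are taken modulo $2\pi$, and $|\alpha|\in[0,\pi]$
denotes the distance on the circle from an angle $\alpha$ to $0$. The cost
function of \cite{jk} and the transverse relative velocity are
\begin{align}
\label{gamma}
\Gamma&=\frac{\bf r}{|{\bf r}|}\cdot\frac{\dot{\bf r}}{|\dot{\bf r}|}
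 =\cos\phi,\\
w&=-\frac{\bf r}{|{\bf r}|}\cdot\dot{\bf r}^\perp=|\dot{\bf r}|\sin\phi .
\end{align}
The baseline turns at the rate $w/|{\bf r}|$, so motion camouflage means
$w=0$. A camouflaged approach corresponds to $\Gamma=-1$, that is, to
$|\phi|=\pi$.

\subsection{Feedback law}

The motion camouflage proportional guidance (MCPG) law of \cite{jk}, with
gain $\mu>0$, is
\begin{equation}
\label{law}
u_p=-\mu\left(\frac{\bf r}{|{\bf r}|}\cdot\dot{\bf r}^\perp\right)
 =\mu\,|\dot{\bf r}|\sin\phi .
\end{equation}
The closed loop is smooth in the state for ${\bf r}\ne0$. By (\ref{speed}),
its solution exists without collision at least for
$0\le t\le|{\bf r}(0)|/2$, whatever the gain.

\section{The high-gain limit}

\subsection{Bounds and estimates}

Define the {\it frozen} relative velocity
\begin{equation}
{\bf v}(t)={\bf x}_p(t)-\nu{\bf x}_e(0),
\end{equation}
and let $\psi(t)$ be the oriented angle from ${\bf r}(0)$ to ${\bf v}(t)$.
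Here ${\bf x}_p(t)$ is the pursuer's actual heading. Thus ${\bf v}$ moves on
a fixed unit circle surrounding the origin, $|{\bf v}|\ge1-\nu$, and
$\psi(0)=\phi(0)$.

\vspace{.3cm}

\noindent
{\bf Lemma}: Let $0<\eta\le\pi/5$ and $|\phi(0)|\ge2\eta$. Suppose that
${\bf r}\ne0$ and $|\phi-\psi|\le\eta$ on $[0,\tau]$. Then under
(\ref{law}),
\begin{equation}
\label{step}
|\phi(\tau)|\ge\min\{\pi-2\eta,\;|\phi(0)|+k\tau\}-\eta,
\end{equation}
where $k=\frac12\mu(1-\nu)\sin\eta$.

\vspace{.3cm}

\noindent
{\bf Proof}: Since $\dot{\bf v}=u_p{\bf x}_p^\perp$ and
$|{\bf x}_p-{\bf v}|=\nu<1$,
\begin{equation}
\label{half}
\dot\psi=\frac{{\bf v}\cdot{\bf x}_p}{|{\bf v}|^2}\,u_p
 =\frac12\left(1+\frac{1-\nu^2}{|{\bf v}|^2}\right)u_p .
\end{equation}
So ${\bf v}$ turns in the same sense as the pursuer, and at least half as
fast.

Whenever $2\eta\le|\psi|\le\pi-2\eta$, the angle $\phi$ lies in the same
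half-circle as $\psi$, at distance at least $\eta$ from $0$ and $\pi$. Then
$\sin\phi$ has the sign of $\sin\psi$ and $|\sin\phi|\ge\sin\eta$, so
(\ref{speed}), (\ref{law}) and (\ref{half}) give
$\frac{d}{dt}|\psi|\ge k$.

Hence $|\psi|$, which starts at or above $2\eta$, crosses no level in
$[2\eta,\pi-2\eta]$ downward. Either $|\psi(\tau)|\ge\pi-2\eta$, or $|\psi|$
has stayed in this interval throughout and
$|\psi(\tau)|\ge|\phi(0)|+k\tau$. Finally,
$|\phi(\tau)|\ge|\psi(\tau)|-\eta$. $\Box$

\subsection{Statement of result}

\noindent
{\bf Definition} \cite{jk}: Motion camouflage is {\it accessible in finite
time} using high-gain feedback if, given $\epsilon>0$, a sufficiently large
gain yields $\Gamma(t_1)\le-1+\epsilon$ at some time $t_1>0$.

\vspace{.3cm}

\noindent
{\bf Proposition} (Justh and Krishnaprasad \cite{jk}): For the system
(\ref{model}) under the law (\ref{law}), assume that
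\begin{itemize}
\item[(A1)] the speed $\nu$ is a constant in $(0,1)$,
\item[(A2)] $u_e$ is a bounded continuous function,
\item[(A3)] $\Gamma(0)<1$, and
\item[(A4)] ${\bf r}(0)\ne0$.
\end{itemize}
Then motion camouflage is accessible in finite time using high-gain
feedback. Moreover, for each $\epsilon$ a single time $t_1$ serves for all
sufficiently large $\mu$.

\vspace{.3cm}

\noindent
{\bf Proof}: By (A3), the number
\begin{equation}
\label{eta}
\eta=\min\left\{\frac{\pi}{5},\;\frac{|\phi(0)|}{2},\;
 \frac{\sqrt\epsilon}{3}\right\}
\end{equation}
is positive. Choose $\tau>0$ so small that, for $0\le t\le\tau$,
\begin{equation*}
2t\le|{\bf r}(0)|\sin\frac\eta2,\qquad
|{\bf x}_e(t)-{\bf x}_e(0)|\le(1-\nu)\sin\frac\eta2 .
\end{equation*}
This choice does not involve $\mu$. By (\ref{speed}), the first inequality
keeps ${\bf r}(t)$ nonzero and within angle $\eta/2$ of ${\bf r}(0)$. The
second keeps $\dot{\bf r}(t)$ within angle $\eta/2$ of ${\bf v}(t)$. Thus
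$|\phi-\psi|\le\eta$ on $[0,\tau]$.

For every $\mu$ large enough that $k\tau\ge\pi$, (\ref{step}) gives
$|\phi(\tau)|\ge\pi-3\eta$, and so
\begin{equation*}
\Gamma(\tau)\le-\cos3\eta\le-1+\tfrac92\eta^2\le-1+\epsilon .
\end{equation*}
Take $t_1=\tau$. $\Box$

\vspace{.3cm}

\noindent
{\bf Remark}: Hypothesis (A2) was used only through the continuity of
${\bf x}_e$. The evader may therefore follow any prescribed $C^1$ path of
constant speed $\nu\in[0,1)$, even one with no curvature defined. Hypothesis
(A3) cannot be dropped: if $\Gamma(0)=1$ and $u_e\equiv0$, then
$u_p\equiv0$ and $\Gamma\equiv1$. $\Box$

\subsection{Explicit gain and persistence}

The proof of the {\bf Proposition} is complete. The calculations in
\cite{jk} also supply an explicit gain, and control $\Gamma$ up to a time
determined by a chosen minimum range $r_o$. Information of this kind follows
by applying the {\bf Lemma} repeatedly.

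\vspace{.3cm}

\noindent
{\bf Corollary}: Assume (A1)--(A4), fix $\epsilon>0$ and
$0<r_o<|{\bf r}(0)|$, and define $\eta$ by (\ref{eta}). Suppose that
\begin{equation}
k>L:=\frac{1+\nu}{r_o}+\frac{\nu^2\sup|u_e|}{1-\nu}.
\end{equation}
Then $\Gamma(t)\le-1+\epsilon$ at every time $t\ge\pi/(k-L)$ such that
$|{\bf r}|\ge r_o$ on $[0,t]$. In particular, this holds at
$T=(|{\bf r}(0)|-r_o)/(1+\nu)$ provided
\begin{equation}
\label{gain}
\mu\ge\frac{2\,(L+\pi/T)}{(1-\nu)\sin\eta}.
\end{equation}

\vspace{.3cm}

\noindent
{\bf Proof}: Freeze at a time $s\in[0,t]$ instead of at $0$, and let
$s\le\sigma\le t$. The baseline turns at a rate at most $(1+\nu)/r_o$. The
curve $\xi\mapsto{\bf x}_p(\sigma)-\nu{\bf x}_e(\xi)$, $s\le\xi\le\sigma$,
joins ${\bf v}(\sigma)$ to $\dot{\bf r}(\sigma)$. It has speed at most
$\nu^2\sup|u_e|$ and stays at least $1-\nu$ from the origin. Together these
give $|\phi(\sigma)-\psi(\sigma)|\le L(\sigma-s)$.

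Now cut $[0,t]$ into $n=\lceil Lt/\eta\rceil$ steps of length
$h=t/n\le\eta/L$, and put $d=kh-\eta$. Since $n\eta\le Lt+\eta$,
\begin{equation*}
nd\ge(k-L)t-\eta\ge\pi-\eta>0 .
\end{equation*}
Applying (\ref{step}) on each step in turn yields, by induction,
\begin{equation*}
|\phi(jh)|\ge\min\{\pi-3\eta,\;|\phi(0)|+jd\}\ge2\eta
\end{equation*}
for $0\le j\le n$. At $j=n$ this reads $|\phi(t)|\ge\pi-3\eta$, whence
$\Gamma(t)\le-1+\epsilon$. For the last assertion, (\ref{speed}) gives
$|{\bf r}|\ge r_o$ on $[0,T]$, and (\ref{gain}) says that $k\ge L+\pi/T$.
$\Box$

\vspace{.3cm}

\noindent
{\bf Remark}: The gain (\ref{gain}) is of order $\epsilon^{-1/2}$ as
$\epsilon\to0$, the same order that \cite{jk} obtains for a maneuvering
evader. For $u_e\equiv0$, the intermediate estimates of \cite{jk} give a
better, logarithmic, dependence on $\epsilon$. That rate is not part of the
{\bf Proposition}, and we do not recover it. $\Box$

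\section{Connections to missile guidance}

The steering law entered the proof only through two facts: $u_p$ has the
sign of $w$, and $|u_p|\ge\mu|w|$. Pure proportional navigation, which is
compared with MCPG in \cite{jk}, is the law $u_p=Nw/|{\bf r}|$. On the
interval $[0,\tau]$ chosen above we have $|{\bf r}|\le2|{\bf r}(0)|$, so
this law has both properties with $\mu=N/(2|{\bf r}(0)|)$. Under
(A1)--(A4), the {\bf Proposition} therefore holds for it as well, with the
navigation constant $N$ as the gain. Interception of maneuvering targets by
proportional navigation is a separate question, treated by Lyapunov methods
in \cite{ha90}.

\section{Directions for further work}

The argument is planar, since the heading has only two directions in which
to turn, and it assumes that the pursuer reacts without delay or noise. It
would be interesting to know whether freezing also shortens the analyses in
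\cite{rjk06}, \cite{rjk07} and \cite{gjk07}.

\end{document}
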